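# Modes Without Mass: The Power and Limits of Proximal Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal diffusion models (ProxDM) replace scores by MAP denoisers in order to take long steps on irregular data. We determine how long those steps can be: in dimension $d$, the worst-case threshold is $1/d$, up to logarithms. Below it, ProxDM reaches total variation error $\varepsilon$ in $\widetilde O(d/\varepsilon)$ steps from learned operators, assuming only a second-moment bound and early stopping. Above it, accurate proximal operators no longer identify the data. We construct two nearly singular smooth distributions that share these operators at every noise level, up to exponentially small error, so that no algorithm can sample both with any number of calls. Even with exact operators, ProxDM needs $\Omega(d/\log d)$ steps on a target where forward Euler attains small per-coordinate Wasserstein error in $O(1)$ steps. In the other direction, one proximal call samples any binary affine code, a task that takes $\widetilde\Omega(\sqrt d)$ calls to approximate scores.

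## 1 Introduction

The worst-case cost of score-based sampling is now essentially known. About $\sqrt d$ evaluations of an approximate score are necessary (Xun and Price, 2026), and this many suffice if the score is accurate enough (Chen et al., 2026b; Wang and Zhang, 2026). Further gains require assumptions on the data or a different learned primitive.

Fang et al. (2025) proposed such a primitive. A backward discretization of the reverse stochastic differential equation (SDE) turns each step into a proximal operator of the negative log-density, that is, a maximum-a-posteriori (MAP) denoiser. Their motivation is that implicit methods in convex optimization tolerate both nonsmoothness and long steps. Their convergence theorem does not yet show either benefit. It assumes exact operators, a Lipschitz score and Hessian, and steps below the inverse Lipschitz constant. They leave inexact operators and weaker regularity open, and describe their answer on the value of backward discretization as partial. We ask:

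> **On arbitrary data, how long a step can a MAP denoiser take?**

The answer is $\widetilde\Theta(1/d)$. Smoothness is indeed unnecessary, and learned operators suffice (Theorem 1). Longer steps fail, even on targets that are easy for forward Euler (Theorem 2). No redesign of the sampler avoids this, because long-step operators lose the information needed to sample (Theorem 3). They do locate modes, and when symmetry fixes the masses of those modes, they beat every score-based algorithm (Theorem 4). Earlier work is compared with each result in Section 4.

## 2 Background

**Diffusion and forward discretization.** After a change of time, the variance-preserving process has marginals
$$p_t=\mathrm{Law}(e^{-t/2}X^\star+\sigma_tZ),\qquad \sigma_t^2=1-e^{-t},$$
where $X^\star\sim p_0$ and $Z\sim\mathcal N(0,I_d)$. Fix a grid $t_0<\dots<t_N$ with steps $\gamma_k=t_k-t_{k-1}$. Let $X_N$ and the $z_k$ be independent standard Gaussians. The forward scheme is
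$$X_{k-1}=X_k+\gamma_k\big[\tfrac12X_k+\nabla\ln p_{t_k}(X_k)\big]+\sqrt{\gamma_k}\,z_k.\tag{EM}$$

**Proximal operators.** Write
$$P_{t,\lambda}(y)=\operatorname{prox}_{-\lambda\ln p_t}(y)=\arg\max_x\ p_t(x)\,e^{-\|x-y\|^2/2\lambda}.$$
The maximum is global, and ties are broken measurably. ProxDM iterates
$$Y_k=a_kX_k+b_kz_k,\qquad X_{k-1}=P_{t_{k-1},\lambda_k}(Y_k),\tag{PDA}$$
with one of two sets of coefficients.

| Variant | $a_k$ | $b_k$ | $\lambda_k$ |
|---|---|---|---|
| Backward ($\gamma_k<2$) | $2/(2-\gamma_k)$ | $a_k\sqrt{\gamma_k}$ | $a_k\gamma_k$ |
| Hybrid | $1+\gamma_k/2$ | $\sqrt{\gamma_k}$ | $\gamma_k$ |

**Learned operators.** Let $\varphi_v$ be the density of $\mathcal N(0,vI_d)$. Proximal matching (Fang et al., 2024) trains on inputs drawn from $p_t*\varphi_\lambda$. We therefore measure the error of a map $f$ by
$$\mathcal E_{t,\lambda}(f)=\lambda^{-1}\,\mathbb E_{Y\sim p_t*\varphi_\lambda}\|f(Y)-P_{t,\lambda}(Y)\|^2 .$$
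This is the mean squared error of the residual network of Fang et al. (2025), relative to the exact operator.

## 3 What a proximal step sees

Completing the square gives
$$\max_x\ \varphi_v(x-a)\,e^{-\|x-y\|^2/2\lambda}=(1+\lambda/v)^{d/2}\,\varphi_{v+\lambda}(y-a).\tag{1}$$
Bayes' rule weighs a mixture component by the last factor alone. The MAP denoiser also applies the factor $(1+\lambda/v)^{d/2}$, which favors narrow components. For two variances of constant order, this preference is $e^{\Theta(\lambda d)}$.

When $\lambda d\ll1$, the preference is harmless. We will show that most points are then the unique global solution of their proximal problem, although that problem is nonconvex.

When $\lambda d\gg\ln d$, the preference exceeds every polynomial. We will construct a set of spikes in which some single spike carries an inverse-polynomial share of *every* posterior. The denoiser then follows the spikes, even if their total mass is tiny.

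## 4 Convergence theory

Throughout, $c,C>0$ and the constants in $\lesssim$ are absolute. Proofs are in Appendices C and D.

### 4.1 Short steps suffice for all data

**Theorem 1 (Convergence without smoothness).** *Suppose $\mathbb E\|X^\star\|^2\le M_2$. Fix $\delta,\eta\in(0,1)$ and $T\ge1$, and put $\mathcal L=T+\ln(1/\delta)$. Use the grid $t_0=\delta$, $\gamma_k=\eta\sigma^2_{t_{k-1}}$, stopped at the first $t_N\ge T$. Then $N\le1+2\mathcal L/\eta$.*

*Run either variant of* (PDA) *with measurable maps $f_k$ in place of $P_{t_{k-1},\lambda_k}$, and let $q$ be the law of $X_0+\sqrt{\gamma_1}z_0$. Then*
$$\mathrm{TV}(p_\delta,q)\lesssim\eta\,(d+\sqrt{M_2})\,\mathcal L+\sqrt{d+M_2}\;e^{-T/2}+\Big(\sum_{k=1}^N\mathcal E_{t_{k-1},\lambda_k}(f_k)\Big)^{1/2}.$$
*With exact operators, the bound also holds for the law of $X_0$.*

For $M_2\le d^2$, both variants thus need $\widetilde O(d/\varepsilon)$ steps. By Pinsker's inequality, Fang et al. (2025) obtain $\widetilde O(d/\varepsilon)$ for the backward variant and $\widetilde O(d/\varepsilon^2)$ for the hybrid one. Their bounds require exact operators and carry polynomial factors in two smoothness constants.

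Our rate equals that of Li and Yan (2024) for the score-based DDPM sampler. From them we borrow the comparison of densities through a Jacobian and the use of a truncated auxiliary chain. The new difficulty is that the step is a global nonconvex optimizer, possibly discontinuous. We study its contact set, as in the Alexandrov–Bakelman–Pucci method (Caffarelli and Cabré, 1995), and control that set through sub-Gaussianity of the posterior.

### 4.2 Backward discretization can be much slower than forward

Let $Q=\{\pm1\}^d$. Let $\bar p_0$ be the law of $U/4+Z$ with $U$ uniform on $Q$, a strongly log-concave product measure.

**Theorem 2 (Step lower bound).** *For $d\ge C$, there is a law for $U$ on $Q$ such that $\tilde p_0=\mathrm{Law}(U/4+Z)$ has the following property. Let $\kappa\in(0,1/2]$ and $p_0=(1-\kappa)\bar p_0+\kappa\tilde p_0$.*

**(Backward and hybrid)** *Run either variant of* (PDA) *with exact operators, on any grid with $0\le t_0\le1$ and $t_N\ge t_0+5$. If $N\le cd/\ln(d/\kappa)$, the output law $q$ satisfies*
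$$\mathrm{TV}(q,p_{t_0})\ge1-\kappa-e^{-cd},\qquad W_1(q,p_{t_0})\ge c\sqrt d .$$

**(Forward)** *Run* (EM) *with exact scores on the uniform grid of $[0,T]$, with $N\ge T$. The output law $q$ satisfies*
$$W_1(q,p_0)\lesssim\sqrt d\,\big(\sqrt{T/N}+e^{-T/2}+(\kappa d)^{1/4}\big).$$

Take $\kappa=d^{-2}$. To make $W_1/\sqrt d$ a small constant, forward Euler needs $O(1)$ steps and ProxDM needs $\Omega(d/\ln d)$. Equivalently, a contamination of mass $e^{-cd/N}$ takes over almost all the output of an $N$-step ProxDM when $N\ll d/\ln d$.

The dimension dependence in Theorem 1 is therefore optimal for ProxDM, up to logarithms. It is quadratically worse than that of the best score-based sampler. Moreover, the scores of this target are $L$-Lipschitz with $L=d$. Hence the step restriction of order $1/L$ in Fang et al. (2025) can be relaxed by at most logarithmic factors.

### 4.3 Long-step operators do not identify the data

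Let $\mathcal P$ be the class of laws $\omega*\varphi_{\sigma^2}$ with $\sigma=1/40$ and second moment at most $Cd$.

**Theorem 3 (Non-identifiability).** *Let $d\ge C$ and $C\ln d/d\le\eta\le1$. There are $p_0^+,p_0^-\in\mathcal P$ and a single family of maps $f_{t,\lambda}$ with the following properties.*

**(Separation)** *$\mathrm{TV}(p_0^+,p_0^-)\ge1-e^{-c\eta d}$ and $W_1(p_0^+,p_0^-)\ge\sqrt d/20$.*

**(Common operators)** *For both targets, all $t\ge0$ and all $\lambda\ge\eta$, we have $\mathcal E_{t,\lambda}(f_{t,\lambda})\le e^{-c\eta d}$. Moreover, for every $y\in\mathbb R^d$, the point $f_{t,\lambda}(y)$ maximizes $\ln p_t^\pm(x)-\|x-y\|^2/2\lambda$ to within $e^{-c\eta d}$.*

**Corollary 1 (The threshold).** *Let $d$ be large. Suppose a sampler accesses $p_0\in\mathcal P$ only through maps with $\mathcal E_{t,\lambda}\le d^{-2}$, given for all $t\ge0$ and all $\lambda\ge\lambda_{\min}$.*

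**(Below)** *If $\lambda_{\min}\le c/(d\ln d)$, ProxDM attains total variation error $0.01$ with $O(d\ln^2d)$ calls.*

**(Above)** *If $\lambda_{\min}\ge C\ln d/d$, no algorithm guarantees error $0.49$, whatever the number of calls.*

*Proof.* A target in $\mathcal P$ is the time-$\delta$ marginal of another law, with $\sigma_\delta=\sigma$. Apply Theorem 1 to that law with $T\asymp\ln d$ and $\eta\asymp1/(d\ln d)$, noting that $\lambda_k\ge\eta\sigma^2$.

For the second claim, supply the maps of Theorem 3 with $\eta=C\ln d/d$. The algorithm then has the same output law for $p_0^+$ and $p_0^-$. ∎

It is well known that a MAP estimate can misrepresent its model (Nikolova, 2007). Theorem 3 shows that the whole family of estimates, over all inputs and noise levels, can do so.

Random codebooks were used for score lower bounds by Xun and Price (2026), and mixtures over codebook sizes by Wang and Zhang (2026) and Chen et al. (2026b). Those works hide the codebooks from the oracle, whereas ours hide the rest of the distribution. The idea that one random list can represent every posterior also underlies the Poisson functional representation (Li and El Gamal, 2018).

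### 4.4 When a long step helps

An affine code is a coset of a subgroup of $Q$. For the uniform law on such a code, the MAP denoiser $P_{0,\lambda}$ returns the nearest codeword.

**Theorem 4 (One call against $\sqrt d$).** *Fix $A>0$, let $\varepsilon=d^{-A}$, and let $d$ be large in terms of $A$. Let $p_0$ be uniform on an unknown affine code.*

**(MAP)** *If $\mathbb E_{p_0*\varphi_d}\|f-P_{0,d}\|^2\le\varepsilon^2$, the law of $\operatorname{sign}f(\sqrt d\,Z)$ is within $2\varepsilon$ of $p_0$ in total variation.*

**(MMSE)** *Suppose an algorithm may query the posterior means at all $t>0$, through estimates with $L^2(p_t)$ error at most $\varepsilon$. To guarantee total variation error $1/2$, it needs $c_A\sqrt{d/\ln d}$ queries.*

The second part adapts the argument of Xun and Price (2026) to affine codes. Its role is to show that their barrier does not bind proximal oracles on this class.

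## 5 Conclusions and limitations

MAP denoisers support diffusion sampling of arbitrary data, but only with steps of order $1/d$, up to logarithms. Longer steps find modes without measuring their mass. Any guarantee for few-step proximal sampling must therefore use structure in the data.

Our bounds match at constant accuracy. We do not show that the joint dependence $d/\varepsilon$ is optimal. The hard targets have exponentially many components, and we make no claim that natural data resemble them. The lower bounds concern the global proximal operator that defines ProxDM. They do not cover local solutions of the implicit equation, or training at a fixed bandwidth (Appendix A).

## A Discussions

**Finite bandwidth.** Fang et al. (2025) train with the loss $1-\exp(-\|f(Y)-X\|^2/(\lambda d\zeta^2))$. Its minimizer is the mode of a smoothed posterior (Xu et al., 2026, Proposition 4.1), which can be written as a proximal step. Put $w=\lambda d\zeta^2/2$ and $\theta=\lambda/(\lambda+w)$. Then
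$$\varphi_\lambda(x-y)\,\varphi_w(x-u)=\varphi_{\lambda/\theta}(u-y)\,\varphi_{(1-\theta)\lambda}\big(x-y-\theta(u-y)\big).$$
Integrating against $p_t(x)$ and maximizing over $u$ gives
$$f(y)=y+\theta^{-1}\big(\operatorname{prox}_{-\theta\lambda\ln(p_t*\varphi_{(1-\theta)\lambda})}(y)-y\big).$$
Here the ratio of regularization to smoothing variance is at most $2/(d\zeta^2)$. For the reported values $\zeta\in[0.5,2]$, this is $O(1/d)$ for every $\lambda$. Our lower bounds are thus consistent with the reported few-step results. They suggest, but do not prove, that those gains have a source other than long-step MAP estimation.

**Dependence on accuracy.** Theorem 1 analyzes ProxDM as proposed. Score-based samplers with rejection steps achieve a polylogarithmic dependence on $1/\varepsilon$ (Chen et al., 2026a).

## B Notation

For measures named $\mu$ or $\omega$, a subscript denotes Gaussian smoothing, as in $\mu_v=\mu*\varphi_v$. For $A\sim\mu$, put
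$$\Sigma_v(x)=\operatorname{Cov}(Z\mid A+\sqrt vZ=x),\qquad F_\mu(v)=\mathbb E_{\mu_v}\|\Sigma_v\|_F^2 .$$
We use four standard facts.

**(F1)** $\mathrm{TV}(\mathcal N(m,vI),\mathcal N(m',v'I))\lesssim\|m-m'\|/\sqrt{v'}+\sqrt d\,|v/v'-1|$.

**(F2)** If $\mu$ has a finite second moment, the minimum mean squared error at noise variance $v$ is at most $dv$ and has derivative $F_\mu(v)$ (see Benton et al., 2024). Integration by parts gives $\int_a^bF_\mu(v)\,dv/v\le d(1+\ln(b/a))$.

**(F3)** Take $C(d/\epsilon)\ln(2/\epsilon)$ independent points from a law on $\mathbb R^d$. With probability at least $3/4$, they hit every closed ball of mass at least $\epsilon$ (Haussler and Welzl, 1987; Blumer et al., 1989).

**(F4)** For $d\ge2$ and integrable $g\ge0$, the mean of $\sum_{w\ne0}g(w)$ over lattices of covolume one is $\int g$ (Siegel, 1945).

## C Proofs of the main results

### C.1 Proof of Theorem 1

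We need a one-step estimate, proved in Section C.2, and a comparison of chains, proved in Section D.1.

**Proposition 1.** *Let $\mu$ have a finite second moment, $s>0$ and $0<r\le1/(32d)$. If $Y\sim\mu_{(1+r)^2s}$, then*
$$\mathrm{TV}\big(\mathrm{Law}(\operatorname{prox}_{-rs\ln\mu_s}(Y)),\mu_s\big)\lesssim r^2d+r\int_s^{(1+r/2)s}F_\mu(v)\,\frac{dv}v .$$

**Lemma 1.** *Let $\rho_k,\pi_k$ be probability densities, and let $K_k,\widehat K_k$ be Markov kernels with densities. Then*
$$\mathrm{TV}(\rho_N\widehat K_N\cdots\widehat K_1,\rho_0)\le\sum_{k=1}^N\Big[\mathrm{TV}(\rho_kK_k,\rho_{k-1})+\int(\rho_k-2\pi_k)_+\Big]+\Big(\sum_{k=1}^N\mathbb E_{y\sim\pi_k}\mathrm{KL}\big(K_k(y)\,\|\,\widehat K_k(y)\big)\Big)^{1/2}.$$

Put $s_k=e^{t_k}-1$. Then $s_k\ge(1+\eta)s_{k-1}$ and $\ln(s_{N-1}/s_0)\le\mathcal L$, which gives the bound on $N$. Also $\ln(s_N/s_0)\le2\mathcal L$. We may assume $\eta\le1/(64d)$, since otherwise the error bound is trivial.

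**Exact operators.** Fix $k$ and write $t=t_{k-1}$, $s=\sigma_t^2$, $\gamma=\eta s$ and $r=\lambda_k/s\in[\eta,2\eta]$. Let $\mu=\mathrm{Law}(e^{-t/2}X^\star)$, so that $p_t=\mu_s$.

Let $\rho_k$ be the law of $a_kX+b_kz_k$ for $X\sim p_{t_k}$. Given $X^\star$, it is Gaussian with mean $a_ke^{-\gamma/2}e^{-t/2}X^\star$ and variance $a_k^2(e^{-\gamma}s+1-e^{-\gamma})+b_k^2$. In both variants,
$$a_ke^{-\gamma/2}=1+O(\gamma^2),\qquad b_k^2=\gamma+O(\gamma^2),\qquad\lambda_k=\gamma+O(\gamma^2).$$
Since $s\le1$, the variance is $(1+r)^2s\,(1+O(\eta^2))$. By (F1),
$$\mathrm{TV}(\rho_k,\mu_{(1+r)^2s})\lesssim\eta^2(\sqrt d+\sqrt{M_2}).\tag{2}$$

Let $e_k$ be the total variation distance between $p_{t_{k-1}}$ and the image of $\rho_k$ under $P_{t_{k-1},\lambda_k}$. Scaling gives $F_\mu(v)=F_{p_0}(e^tv)$. Hence Proposition 1, (2) and (F2) yield
$$\sum_ke_k\lesssim N\eta^2(d+\sqrt{M_2})+\eta\int_{s_0}^{s_N}F_{p_0}(v)\,\frac{dv}v\lesssim\eta(d+\sqrt{M_2})\mathcal L.$$
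By (F1), the Gaussian initialization costs $O(\sqrt{d+M_2}\,e^{-T/2})$. Data processing now proves the claim for exact operators.

**Learned operators.** Set $a_0=1$ and $b_0=\sqrt{\gamma_1}$. Then $Y_0$ is the output, and $\mathrm{TV}(\rho_0,p_\delta)\lesssim\eta\sqrt d$ by (F1).

Let $K_k$ and $\widehat K_k$ be the exact and learned transitions from $Y_k$ to $Y_{k-1}$. Let $\pi_k=\mu_{(1+r)s}$ be the training law at step $k$. Data processing gives $\mathrm{TV}(\rho_kK_k,\rho_{k-1})\le e_k$. Both transitions are Gaussian with variance $b_{k-1}^2\asymp\lambda_k$, so
$$\mathbb E_{\pi_k}\mathrm{KL}(K_k\|\widehat K_k)\lesssim\mathcal E_{t_{k-1},\lambda_k}(f_k).$$

At the point $(1+r)\sqrt sZ$, the ratio $\varphi_{(1+r)^2s}/\varphi_{(1+r)s}$ is at most $e^{r\|Z\|^2/2}$. Using $\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$, we get
$$\int(\mu_{(1+r)^2s}-2\pi_k)_+\le\mathbb P(r\|Z\|^2>2\ln2)\le2^{d/2-1/(2r)}\lesssim\eta^2 .$$
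With (2), this gives $\int(\rho_k-2\pi_k)_+\lesssim\eta^2(\sqrt d+\sqrt{M_2})$. Lemma 1 completes the proof. ∎

### C.2 Proof of Proposition 1

Let $\mathbb E_x$ denote expectation given $A+\sqrt sZ=x$. Put $g=\mathbb E_xZ$, $V=g-Z$, $\Sigma=\Sigma_s(x)$ and $\tau=r/(1+r)$. For every $\xi\in\mathbb R^d$,
$$\mu_s(x+\sqrt s\,\xi)=\mu_s(x)\,e^{-\|\xi\|^2/2-\langle\xi,g\rangle}\;\mathbb E_xe^{\langle\xi,V\rangle}.\tag{3}$$
Define $S(x)=x-rs\nabla\ln\mu_s(x)$. Differentiating (3) gives
$$S(x)=x+r\sqrt s\,g,\qquad\nabla S(x)=(1+r)(I-\tau\Sigma).$$
Let $J(u)=\ln\mu_s(u)-\|u-S(x)\|^2/(2rs)$ be the proximal objective at input $S(x)$. By (3),
$$J(x+\sqrt s\,\xi)-J(x)=\ln\mathbb E_xe^{\langle\xi,V\rangle}-\frac{\|\xi\|^2}{2\tau}.\tag{4}$$
Thus $x$ is a global maximizer exactly when $V$ is sub-Gaussian with variance proxy $1/\tau$.

**Most points are global maximizers.** Let $G=\{x:\mathbb E_xe^{8\tau\|Z\|^2}\le2\}$. Outside $G$, Jensen's inequality gives $\mathbb E_xe^{\|Z\|^2/4}>2^{1/(32\tau)}$. By Markov's inequality,
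$$\mu_s(G^c)\le2^{d/2-1/(32\tau)}\le2^{-1/(64\tau)}\lesssim r^2 .$$

Fix $x\in G$. Let $Z'$ be a conditionally independent copy of $Z$, and put $W=\|Z-Z'\|$. Then $\mathbb E_xe^{2\tau W^2}\le(\mathbb E_xe^{4\tau\|Z\|^2})^2\le2$, so $\mathbb E_xW^{2j}\le j!(2\tau)^{-j}$. Symmetrization and the bound $(2j)!\ge2^j(j!)^2$ give
$$\mathbb E_xe^{\langle\xi,V\rangle}\le\mathbb E_x\cosh\langle\xi,Z-Z'\rangle\le e^{\|\xi\|^2/(4\tau)}.$$
By (4), $x$ is the unique maximizer at input $S(x)$. In particular, $S$ is injective on $G$. Expanding the last display at $\xi=0$ also shows that $\tau\Sigma\preceq I/2$.

**The output density.** By the area formula, the output law dominates the measure with density
$$\mathbf 1_G(x)\,\mu_{(1+r)^2s}(S(x))\det\nabla S(x).$$
Note that $(S(x)-A)/((1+r)\sqrt s)=g-(1-\tau)V$. On $G$, the ratio of this density to $\mu_s(x)$ therefore equals
$$\det(I-\tau\Sigma)\;\mathbb E_x\exp\Big(\tfrac12\|g-V\|^2-\tfrac12\|g-(1-\tau)V\|^2\Big).$$
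By Jensen's inequality, the expectation is at least $\exp((\tau-\tau^2/2)\operatorname{tr}\Sigma)$. Since $\ln(1-u)\ge-u-u^2$ on $[0,1/2]$, the determinant is at least $\exp(-\tau\operatorname{tr}\Sigma-\tau^2\|\Sigma\|_F^2)$. The first-order terms cancel. As $\mathbb E_{\mu_s}\operatorname{tr}\Sigma\le d$, the total variation distance is at most
$$\mu_s(G^c)+r^2d/2+r^2\,\mathbb E_{\mu_s}\big[\mathbf 1_G\|\Sigma_s\|_F^2\big].\tag{5}$$

**Averaging over noise levels.** Let $v\in[s,(1+r/2)s]$ and $x\in G$. The posterior of $A$ at variance $v$ has density
$$e^{(1-s/v)\|Z\|^2/2}\big/\,\mathbb E_xe^{(1-s/v)\|Z\|^2/2}\ \ge\ 1/2$$
with respect to the posterior at variance $s$. A variance is a minimum over centers, so $v\Sigma_v(x)\succeq\frac12s\Sigma_s(x)$. Also $\mu_v\ge(s/v)^{d/2}\mu_s\ge\mu_s/2$. The expectation in (5) is therefore at most $32F_\mu(v)$. Averaging this bound against $dv/v$ proves the proposition. ∎

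### C.3 Proof of Theorem 2

The contamination comes from the next lemma, proved in Section D.2.

**Lemma 2.** *There is a probability vector $\nu$ on $Q$ with the following property. For $\kappa\in(0,1]$, put $w_u=(1-\kappa)2^{-d}+\kappa\nu_u$ and $K=60(d+1)^7/\kappa$. Then*
$$\sum_{u\in Q}w_ue^{\langle\theta,u\rangle}\le K\max_{u\in Q}w_ue^{\langle\theta,u\rangle}\qquad\text{for all }\theta\in\mathbb R^d.$$

Define $\tilde p_0$ with $U\sim\nu$. Put
$$\alpha_t=\tfrac14e^{-t/2},\qquad\Lambda(\theta)=\ln\sum_uw_ue^{\langle\theta,u\rangle},\qquad\Psi_t(x)=\Lambda(\alpha_tx)/\alpha_t.$$
Then $\ln p_t(x)=\alpha_t\Psi_t(x)-\|x\|^2/2+\text{const}$, and $\Psi_t$ is convex and $\sqrt d$-Lipschitz. We show that ProxDM drives $\Psi$ far above its typical value.

**One step.** Put
$$V_k=\frac{Y_k}{1+\lambda_k}=\vartheta_kX_k+\varsigma_kz_k,\qquad\ell_k=\frac{\lambda_k}{1+\lambda_k}.$$
With $g=\gamma_k/2$, the backward variant has $\vartheta_k=1/(1+g)$ and the hybrid variant has $\vartheta_k=(1+g)/(1+2g)$. In both cases,
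$$\ell_k=2(1-\vartheta_k),\qquad\vartheta_k\ge e^{-g},\qquad\varsigma_k^2\le1-\vartheta_k^2,\qquad\ell_k\ge\tfrac45(1-\vartheta_ke^{-g}).\tag{6}$$
The last inequality follows from $(1-\vartheta_k)/\vartheta_k\ge g/(1+g)$ and
$$(1+g)(1-e^{-g})=g+\int_0^gve^{-v}dv\le\tfrac32g.$$

Abbreviate $\alpha=\alpha_{t_{k-1}}$, $\Psi=\Psi_{t_{k-1}}$ and $\ell=\ell_k$. The iterate $X_{k-1}$ maximizes $\alpha\Psi(x)-\|x-V_k\|^2/(2\ell)$.

Let $u$ attain the maximum in Lemma 2 at $\theta=\alpha V_k$. The candidate $x=V_k+\ell\alpha u$ has objective value at least $\alpha\Psi(V_k)+\ell\alpha^2d/2-\ln K$. Put $\Delta=\Psi(X_{k-1})-\Psi(V_k)$. Since $\|X_{k-1}-V_k\|\ge|\Delta|/\sqrt d$,
$$\alpha\Delta-\frac{\Delta^2}{2\ell d}\ge\frac{\ell\alpha^2d}2-\ln K,\qquad\text{that is,}\qquad|\Delta-\ell\alpha d|\le\sqrt{2\ell d\ln K}.$$

Convexity gives $\Psi(V_k)\ge\Psi(\vartheta_kX_k)+\varsigma_k\langle h_k,z_k\rangle$, where $h_k=\nabla\Psi(\vartheta_kX_k)$. Next, $a\mapsto\Lambda(ax)/a$ is nondecreasing because $\Lambda$ is convex and $\Lambda(0)=0$. As $\vartheta_k\alpha\ge\alpha_{t_k}$, this gives $\Psi(\vartheta_kX_k)\ge\vartheta_k\Psi_{t_k}(X_k)$. Altogether,
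$$\Psi_{t_{k-1}}(X_{k-1})\ge\vartheta_k\Psi_{t_k}(X_k)+\ell_k\alpha_{t_{k-1}}d-\sqrt{2\ell_kd\ln K}+\varsigma_k\langle h_k,z_k\rangle.\tag{7}$$

**Summing the steps.** From now on write $\alpha=\alpha_{t_0}\in[1/7,1/4]$, and let $\Pi_k=\vartheta_1\cdots\vartheta_k$ with $\Pi_0=1$. By (6), telescoping and Cauchy–Schwarz,
$$\sum_k\Pi_{k-1}\ell_k\alpha_{t_{k-1}}\ge\tfrac45(\alpha-\Pi_N\alpha_{t_N})\ge0.73\alpha,\qquad\sum_k\Pi_{k-1}\sqrt{\ell_k}\le\sqrt{2N}.$$
Unroll (7) and use $\Psi_{t_N}(X_N)\ge\langle\nabla\Psi_{t_N}(0),X_N\rangle$. This gives
$$\Psi_{t_0}(X_0)\ge0.73\alpha d-2\sqrt{Nd\ln K}+\mathcal M .$$
Here $\mathcal M$ is a martingale whose increments are conditionally Gaussian, with variances at most $d\Pi_N^2$ and $d(\Pi_{k-1}^2-\Pi_k^2)$. These bounds sum to $d$, so $\mathbb P(\mathcal M<-x)\le e^{-x^2/2d}$. If $N\le cd/\ln(d/\kappa)$, it follows that $\Psi_{t_0}(X_0)\ge0.7\alpha d$ with probability at least $1-e^{-cd}$.

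**The target.** Since $\ln\cosh a\le a^2/2$,
$$\Psi_{t_0}(x)\le\alpha\|x\|^2/2+\alpha^{-1}\ln\big(p_{t_0}(x)/\bar p_{t_0}(x)\big).$$
Under $\bar p_{t_0}$, two bounds hold with probability at least $1-e^{-cd}$. Concentration gives $\|x\|^2\le1.1d$, and Markov's inequality bounds the logarithm by $0.05\alpha^2d$. Thus $\Psi_{t_0}\le0.6\alpha d$ with $p_{t_0}$-probability at least $1-\kappa-e^{-cd}$.

The sets $\{\Psi_{t_0}\ge0.7\alpha d\}$ and $\{\Psi_{t_0}\le0.6\alpha d\}$ are at distance at least $0.1\alpha\sqrt d$. Both lower bounds follow.

**The forward scheme.** Let $\gamma=T/N$, and let $\bar X_k$ be (EM) run on $\bar p_0$. Its coordinates are independent, with drift $b(t,x)=-x/2+\alpha_t\tanh(\alpha_tx)$. This drift satisfies $\partial_xb\in[-1/2,-7/16]$ and $|\partial_tb|\lesssim1+|x|$.

Couple each coordinate synchronously with the exact reverse diffusion, whose second moments are bounded. The $L^2$ errors satisfy
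$$\epsilon_{k-1}\le(1-7\gamma/16)\epsilon_k+C\gamma^{3/2},\qquad\epsilon_N\le e^{-T/2}.$$
Hence $W_1(\mathrm{Law}(\bar X_0),\bar p_0)\lesssim\sqrt d(\sqrt\gamma+e^{-T/2})$.

The scores of $\tilde p_t$ and $\bar p_t$ differ by at most $2\alpha_t\sqrt d$. Therefore
$$\|\nabla\ln p_t-\nabla\ln\bar p_t\|^2\le4\alpha_t^2d\,(\kappa\tilde p_t/p_t)^2\le8\alpha_t^2d\,\kappa\,\tilde p_t/\bar p_t .$$
The law of $\bar X_k$ is invariant under sign flips, and averaging $\tilde p_t$ over sign flips gives $\bar p_t$. So $\mathbb E[(\tilde p_t/\bar p_t)(\bar X_k)]=1$. By the chain rule, the KL divergence from the clean chain to the contaminated one is $O(\kappa d\sum_k\gamma e^{-t_k})=O(\kappa d)$.

Both outputs have second moment $O(d)$, since each drift is $-x/2$ plus a vector of norm at most $\sqrt d$. Pinsker's inequality, a maximal coupling and Cauchy–Schwarz bound their $W_1$ distance by $C\sqrt d(\kappa d)^{1/4}$. Finally, $W_1(p_0,\bar p_0)\le\kappa\sqrt d$. ∎

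### C.4 Proof of Theorem 3

Two lattice cosets will agree at high noise, and spikes will hide their difference at low noise. The lemmas are proved in Sections D.3 and D.4.

**Lemma 3.** *For large $d$, there are random vectors $A^\pm$ whose supports are at distance at least $\sqrt d/5$, such that $\mathbb E\|A^\pm\|^{10}\lesssim d^5$. Moreover, the density of $A^\pm+\sqrt vZ$ is $(1+O(\pi^{-d/2}))\,\varphi_{1+v}(x)$, uniformly in $x$ and $v\ge1$.*

**Lemma 4.** *Let $\mu=\mathrm{Law}(A+\sigma Z)$, with $\sigma=1/40$ and $\mathbb E\|A\|^{10}\lesssim d^5$. There is an atomic probability measure $\nu$ with second moment at most one such that*
$$\mu_v(y)\le Cd^6\sup_a\nu(\{a\})\,\varphi_v(y-a)\qquad\text{for all }y\in\mathbb R^d,\ v\ge\sigma^2 .$$

**Construction.** Let $\mu^\pm=\mathrm{Law}(A^\pm+\sigma Z)$, and take $\nu$ from Lemma 4 for $\mu=(\mu^++\mu^-)/2$. Set
$$\kappa=e^{-\eta\sigma^2d/16},\qquad\omega^\pm=(1-\kappa)\mu^\pm+\kappa\nu,\qquad\omega=(1-\kappa)\mu+\kappa\nu .$$
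The targets are $p_0^\pm=\omega^\pm_{\sigma^2}$. Their average is $p_0^\circ=\omega_{\sigma^2}$, and the common maps are $f_{t,\lambda}=\operatorname{prox}_{-\lambda\ln p_t^\circ}$.

Each target puts mass at least $1-\kappa-e^{-cd}$ within $\sqrt d/20$ of the support of the corresponding $A^\pm$. These two neighborhoods are at least $\sqrt d/10$ apart, which proves the separation.

**The main inequality.** Write $M_\lambda[p](y)=\max_xp(x)e^{-\|x-y\|^2/2\lambda}$, and put $\xi=Cd^6\kappa$. The assumption on $\eta$ gives $\xi\le e^{-c\eta d}\le1/2$. We claim that for all $x,y$, all $t\ge0$ and all $\lambda\ge\eta$,
$$|p_t^\pm(x)-p_t^\circ(x)|\,e^{-\|x-y\|^2/2\lambda}\le\xi\,M_\lambda[p_t^\circ](y).\tag{8}$$
Rescaling space by $e^{t/2}$ turns $p_t^\pm$ into $\omega_s^\pm$, where $s=\sigma^2+e^t-1$. It turns $\lambda$ into $l=e^t\lambda\ge\eta s$.

*Case 1: $s\ge1$.* Lemma 3 gives $|\omega_s^\pm-\omega_s|\le C\pi^{-d/2}\omega_s$, which implies (8).

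*Case 2: $s\le1$.* Here $|\omega_s^\pm-\omega_s|\le\mu_s$. The components of $\mu_s$ have variance $s+\sigma^2$, while the smoothed spikes have variance $s$. So (1) gives
$$M_l[\mu_s](y)\le\Big(1+\frac l{s+\sigma^2}\Big)^{d/2}\mu_{s+l}(y),$$
$$M_l[\omega_s](y)\ge\kappa\Big(1+\frac ls\Big)^{d/2}\sup_a\nu(\{a\})\,\varphi_{s+l}(y-a).$$
Moreover,
$$\frac{1+l/(s+\sigma^2)}{1+l/s}=1-\frac l{s+l}\cdot\frac{\sigma^2}{s+\sigma^2}\le1-\frac{\eta\sigma^2}4 .$$
By Lemma 4, $M_l[\mu_s]/M_l[\omega_s]\le Cd^6\kappa^{-1}e^{-\eta\sigma^2d/8}=\xi$. This proves (8).

**Pointwise accuracy.** By (8),
$$M_\lambda[p_t^\pm]/M_\lambda[p_t^\circ]\in[1-\xi,1+\xi].\tag{9}$$
Also, at $x=f_{t,\lambda}(y)$, the value of $p_t^\pm(x)e^{-\|x-y\|^2/2\lambda}$ is at least $(1-\xi)M_\lambda[p_t^\circ](y)$. The gap in the logarithmic objective is therefore at most $\ln\frac{1+\xi}{1-\xi}\le3\xi$.

**Mean-square accuracy.** For $p\in\{p_t^\pm,p_t^\circ\}$, define
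$$\psi_p(y)=\tfrac12\|y\|^2+\lambda\ln M_\lambda[p](y).$$
This is a maximum of affine functions, and its gradient is $\operatorname{prox}_{-\lambda\ln p}$ almost everywhere.

Each such $p$ is a Gaussian mixture with component variance in $[\sigma^2,1]$ and second moment $O(d)$. Jensen's inequality gives $\sup p\le e^{Cd}p(0)$. Comparing the maximizer with $x=0$ then yields
$$\|\nabla\psi_p(y)\|\le2\|y\|+C\sqrt{\lambda d}.$$

Fix a sign. Write $\psi=\psi_{p_t^\pm}$, $\psi^\circ=\psi_{p_t^\circ}$, $D=\psi-\psi^\circ$ and $\rho=p_t^\pm*\varphi_\lambda$. By (9), $|D|\le2\lambda\xi$. Convex functions have nonnegative Laplacians, so two integrations by parts give
$$\int\|\nabla D\|^2\rho\le2\lambda\xi\int\big[(\Delta\psi+\Delta\psi^\circ)\rho+\|\nabla D\|\|\nabla\rho\|\big]\le4\lambda\xi\int(\|\nabla\psi\|+\|\nabla\psi^\circ\|)\,\|\nabla\rho\|.$$
To justify this, mollify both potentials and pass to the limit. Mollification preserves convexity, the bound on $D$ and the linear growth of the gradients. Boundary terms vanish because $(1+\|y\|)(\rho+\|\nabla\rho\|)$ is integrable.

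The law $\rho$ has second moment $O(d(1+\lambda))$ and Fisher information at most $d/(\sigma^2+\lambda)$. By Cauchy–Schwarz, the last integral is $O(d)$. Hence $\mathcal E_{t,\lambda}(f_{t,\lambda})\lesssim\xi d$, and adjusting the constants completes the proof. ∎

### C.5 Proof of Theorem 4

**MAP.** The subgroup acts transitively on the code by sign flips, which preserve $\varphi_d$. So the codeword nearest to $\sqrt dZ$ is exactly uniform.

Under $\rho=p_0*\varphi_d$, the event $\operatorname{sign}f\ne P_{0,d}$ has probability at most $\varepsilon^2$. By convexity,
$$\int\frac{\varphi_d^2}{\rho}\le\mathbb E_{u\sim p_0}\int\frac{\varphi_d(y)^2}{\varphi_d(y-u)}\,dy=e.$$
By Cauchy–Schwarz, the same event has probability at most $\sqrt e\,\varepsilon$ under $\varphi_d$.

**MMSE.** Fix a query $(t,x)$. Let $\pi$ be the posterior for the uniform prior on $Q$, and let $\bar m$ be its mean. Let $m$ be the posterior mean for the code $\mathcal C$. Let $R$ be the ratio of the noisy density of the code to that of the uniform prior.

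Put $\beta=\varepsilon^2/(2\sqrt d)$. The oracle returns $\bar m$ if $R\|m-\bar m\|\le\beta$, and $m$ otherwise. Changing measure to the uniform prior shows that its mean squared error is at most $2\sqrt d\,\beta=\varepsilon^2$.

Draw an integer $r$ uniformly from $[d/4,3d/4]$, and define $\mathcal C$ by $r$ uniformly random affine equations over $\mathbb F_2$. The code is nonempty with probability $1-o(1)$. Given $r$, the events $u\in\mathcal C$ are pairwise independent, each with probability $2^{-r}$. A nonempty code has at least $2^{d-r}$ elements, so
$$R\|m-\bar m\|\le\|W\|,\qquad W=2^r\sum_{u\in\mathcal C}\pi(u)(u-\bar m),\qquad\mathbb E[W\mid r]=0 .$$

Under $\pi$, the variable $\log_2(1/\pi(u))$ is a sum of $d$ independent nonnegative terms $I_i$ with $\mathbb E2^{I_i}=2$. Call its mean $h$. By Bernstein's inequality, it lies within $w=C_A\sqrt{d\ln d}$ of $h$ on a set $\mathcal T$ with $\pi(\mathcal T^c)\le\beta/d^2$.

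Split $W=W_{\mathcal T}+W_{\mathcal T^c}$ and condition on $r$. Both $\mathbb E\|W_{\mathcal T^c}\|$ and $\|\mathbb EW_{\mathcal T}\|$ are at most $2\beta d^{-3/2}$. Furthermore:

- If $r\le h-2w$, then $\mathbb E\|W_{\mathcal T}-\mathbb EW_{\mathcal T}\|^2\le4d\,2^r\sum_{\mathcal T}\pi(u)^2\le4d\,2^{-w}$.
- If $r\ge h+2w$, then $\mathbb P(W_{\mathcal T}\ne0)\le|\mathcal T|2^{-r}\le2^{-w}$.

The remaining values of $r$ have probability $O(w/d)$. By the Markov and Chebyshev inequalities, a fixed query receives an answer other than $\bar m$ with probability $O(w/d)$.

Now run an $n$-query algorithm on the answers $\bar m$. This run is independent of $\mathcal C$, so its output lies in $\mathcal C$ with probability at most $2^{-d/4}$. The true run differs from it with probability $O(nw/d)+o(1)$. Success requires an output in $\mathcal C$ with probability at least $1/2$. Hence $n\gtrsim d/w$. ∎

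## D Proofs of auxiliary lemmata

### D.1 Proof of Lemma 1 – Comparison of chains

Define subprobability densities by
$$u_N=\rho_N,\qquad\bar u_k=\min(u_k,\rho_k,2\pi_k),\qquad u_{k-1}=\bar u_kK_k.$$
The deficits $D_k=\int(\rho_k-u_k)_+$ satisfy $D_N=0$ and
$$D_{k-1}\le\mathrm{TV}(\rho_kK_k,\rho_{k-1})+\int(\rho_k-\bar u_k)\le\mathrm{TV}(\rho_kK_k,\rho_{k-1})+D_k+\int(\rho_k-2\pi_k)_+ .$$

Start both chains from $\rho_N$. Before step $k$, kill each chain with probability $1-\bar u_k/u_k$ at its current position, where $0/0=0$. The surviving part of the $K$-chain has density $u_k$ at stage $k$. By the chain rule, the KL divergence from the killed $K$-chain to the killed $\widehat K$-chain is at most
$$\sum_k\int\mathrm{KL}(K_k\|\widehat K_k)\,\bar u_k\le2\sum_k\mathbb E_{\pi_k}\mathrm{KL}(K_k\|\widehat K_k).$$

The final surviving density $\hat u_0$ of the second chain is dominated by $\rho_N\widehat K_N\cdots\widehat K_1$. The distance in the lemma is therefore at most $D_0+\int(u_0-\hat u_0)_+$. Pinsker's inequality bounds the last term. ∎

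### D.2 Proof of Lemma 2 – Spikes on the cube

Let $n=2(d+1)^2$. For $j=0,\dots,d$, form $S_j\subseteq Q$ by keeping each point independently with probability $\min(1,n2^{-j})$. For each $j$ and each set $H\subseteq Q$ cut out by a halfspace, consider two properties:

- (a) If $|H|\ge2^j$, then $H\cap S_j\ne\emptyset$.
- (b) $|H\cap S_j|\le n(1+2^{1-j}|H|)$.

Each fails with probability at most $e^{-n}$. For (b), use $\mathbb Ee^B\le e^{2\mathbb EB}$ for a binomial variable $B$. By Sauer's lemma there are at most $2^{(d+1)^2}$ such sets $H$. So some realization has all these properties, and we fix one.

Put $m=\sum_j2^{j-d}\mathbf 1_{S_j}$. Since $S_0=Q$, we have $m\ge2^{-d}$ pointwise. By (b), the total mass $|m|$ lies in $[1,3n(d+1)]$. Set $\nu=m/|m|$, so that $\kappa m/|m|\le w\le m$.

By continuity, we may assume that the values $e^{\langle\theta,u\rangle}$ are distinct. Let $H_i$ consist of the $2^i$ points with the largest values, and let $v_i$ be the smallest value on $H_i$. Put $M=\max_um_ue^{\langle\theta,u\rangle}$. By (a), $M\ge2^{i-d}v_i$.

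Consider the sum of $2^{j-d}e^{\langle\theta,u\rangle}$ over $u\in S_j$. By (b), $H_j$ contributes at most $3n$ terms, each at most $M$. For $i\ge j$, the set $H_{i+1}\setminus H_i$ contributes at most $5n2^{i-j}$ terms, each at most $2^{j-d}v_i\le2^{j-i}M$. Summing over $i$ and $j$ gives
$$\sum_um_ue^{\langle\theta,u\rangle}\le5n(d+1)^2M.$$
Passing from $m$ to $w$ costs a factor $|m|/\kappa$, which gives the stated $K$. ∎

### D.3 Proof of Lemma 3 – Two lattice cosets

By (F4), there is a lattice $\Gamma$ of covolume one whose dual satisfies
$$\sum_{w\in\Gamma^*\setminus\{0\}}e^{-\pi^2\|w\|^2}\le\pi^{-d/2}.$$
Poisson summation then gives
$$\Big|\sum_{a\in\Gamma}\varphi_v(a-x)-1\Big|\le\pi^{-d/2}\qquad\text{for all }x\text{ and all }v\ge\tfrac12 .\tag{10}$$
A ball of radius $\sqrt d/5$ has volume at most $(2\pi e/25)^{d/2}<1$. So some point $z$ is at distance at least $\sqrt d/5$ from $\Gamma$.

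Let $A^+$ and $A^-$ have masses proportional to $\varphi_1$ on $\Gamma$ and on $\Gamma+z$, respectively. By (10), $\mathbb Ee^{\|A^\pm\|^2/4}\lesssim2^{d/2}$, which gives the moment bound. The density estimate follows from (10) and the identity
$$\varphi_1(a)\,\varphi_v(x-a)=\varphi_{1+v}(x)\,\varphi_{v/(1+v)}\big(a-x/(1+v)\big).\qquad∎$$

### D.4 Proof of Lemma 4 – Spikes for every Gaussian posterior

Fix $y$ and $v\ge\sigma^2$. Put $R(a)=\varphi_v(y-a)/\mu_v(y)$, so that $\int R\,d\mu=1$. Apply Jensen's inequality to $\mu_v(y)=\mathbb E\varphi_{v+\sigma^2}(y-A)$, and use
$$\frac{\|y-A\|^2}{v+\sigma^2}\le\frac{\|y-a\|^2}v+\frac{\|a-A\|^2}{\sigma^2}.$$
This gives $\ln R(a)\le\frac d2\ln2+\mathbb E\|a-A\|^2/(2\sigma^2)$. Hence
$$2+\log_2R(a)\le B(a):=C(d+\|a\|^2),$$
where $B$ does not depend on $y$ or $v$.

For $j\ge1$, the set $D_j=\{R\ge2^{j-2}\}$ is empty or a closed ball, and it lies in $E_j=\{B\ge j\}$. We have $1\le\frac12+\sum_j2^{j-1}\mu(D_j)$ and $\sum_j1/(4j^2)<\frac12$. So some $j$ satisfies
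$$\mu(D_j)\ge\epsilon_j:=2^{-j-1}j^{-2}.\tag{11}$$

We now build $\nu$ independently of $y$ and $v$. For each $j$ with $\mu(E_j)\ge\epsilon_j$, draw a set $S_j$ of $n_j=\lceil Cdj\,\mu(E_j)/\epsilon_j\rceil$ points from $\mu(\cdot\mid E_j)$. By (F3) and Markov's inequality, we can fix a realization with two properties:

- $S_j$ hits every closed ball $D$ with $\mu(D\cap E_j)\ge\epsilon_j$.
- $\sum_{a\in S_j}(1+\|a\|^2)$ is at most twice its expectation.

The measure $m=\sum_j2^{-j}\sum_{a\in S_j}\delta_a$ then satisfies
$$\int(1+\|a\|^2)\,dm\lesssim d\sum_jj^3\,\mathbb E_\mu\big[(1+\|a\|^2)\mathbf 1_{B\ge j}\big]\lesssim d\,\mathbb E_\mu B^5\lesssim d^6 .$$
For any $y$ and $v$, the ball in (11) contains a point $a\in S_j$, and there $m(\{a\})R(a)\ge1/4$. Define $\nu$ as $m/(Cd^6)$, with the remaining mass placed at the origin. This measure has both required properties. ∎
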